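# Lattice random matrix ensembles with column/row constraints: delocalization at the Goldstone energy for almost every mean hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real-symmetric matrices on a $d$-dimensional lattice with independent nearest-neighbor hoppings and zero column sums. The constraint pins one eigenvalue at zero, and we prove that it also delocalizes the eigenfunctions near that energy. For $d\ge2$, Gaussian hopping of any positive variance and Lebesgue almost every mean, the average inverse participation ratio in the window $[-\epsilon,\epsilon]$ tends to zero as the volume diverges and $\epsilon\to0$, at any relative rate. The same proof shows that a random reactance network in $d\ge2$ has no resonance of finite energy, if its i.i.d. bonds have a density and an exponential moment. For almost every mean we also obtain a power-law lower bound on the spreading of wave packets, which includes bimodal hopping.

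## I. INTRODUCTION

A conservation law or a broken continuous symmetry can force the entries in each column of a Hamiltonian to add up to a constant. Kirchhoff's equations have this form, as do the equations of motion of phonons and spin waves [1, 2]. The uniform vector is then an eigenfunction whatever the disorder. We take its eigenvalue, the Goldstone energy, to be zero, and ask what the constraint does to the other eigenfunctions.

Shukla and Sadhukhan [3] posed this question for infinite-range and nearest-neighbor ensembles. From an approximate mapping to Brownian ensembles they argued that the constraint produces critical statistics and hinders complete delocalization. The infinite-range case has since been treated rigorously: the bulk is delocalized with GOE statistics [4], and the extreme eigenvalues are Poissonian [5].

The lattice case, with hoppings of both signs, is less well understood. In the optics of composites this matrix is called the Kirchhoff Hamiltonian. Its eigenfunctions were first taken to be Anderson localized [6], while later numerics indicated delocalization at the band center [7]. For the related network resonances, Jonckheere and Luck [8] found multifractal fields numerically, and Stockman, Faleev and Bergman [9] argued that not all modes can be localized; see also [10, 11]. These studies mostly concern two-component media. We know of no earlier proof of delocalization for either lattice problem with hoppings of both signs.

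We give such a proof for continuously distributed hopping in every dimension $d\ge2$. No small parameter is needed. For comparison, recent preprints on the unconstrained Anderson model with uniform disorder obtain extended states at weak disorder in $d\ge3$, and pure point spectrum at all disorders in $d=2$ [12]. Our results on the Hamiltonian hold for almost every mean hopping. They do not decide any one prescribed mean, such as zero.

The mechanism is that the constraint generates, at zero energy, a dipolar coupling $|x|^{-d}$ between bonds. Anderson [13] and Levitov [14] predicted that such a coupling destroys localization, because every length scale contributes equally to the number of resonances. (For localization under faster decay see [15, 16].) The difficulty is that the dipolar tail is accessible only for the averaged Green function at complex frequency. Near the real axis it might be carried entirely by rare bonds. Our main task is to exclude this.

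We use the rank-one theory of Simon and Wolff [17], and we create resonances by resampling, as Aizenman and Warzel do [18]. The passage to the real axis adapts the cone construction behind Privalov's uniqueness theorem [19]. The new ingredient is Lemma 9, a bound on the resolvent between non-resonant bonds that loses only logarithms. Its proof uses a barrier function, in the spirit of [20].

Section II describes the systems and states the results. Section III extracts the long-range tail from the sum rule, and Section IV proves two upper bounds on the Green function. Section V combines these to prove the theorems. Section VI lists what remains open.

## II. LATTICE SYSTEMS WITH A COLUMN SUM RULE

For an edge $e=(x,x+\mathbf e_i)$ of $\mathbb Z^d$, write $\nabla u(e)=u(x+\mathbf e_i)-u(x)$. Let the real variables $J_e$ be independent with a common law $\nu$. We use three assumptions of increasing strength.

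- **(A)** $\mathbb E\,e^{c|J_e|}<\infty$ for some $c>0$.
- **(B)** (A) holds and $\nu$ has a density $\rho$.
- **(C)** (B) holds and $\rho$ is bounded, continuous and strictly positive.

**Column constrained ensemble.** On the cube $\{1,\dots,L\}^d$ with $N=L^d$ sites, set $H_{xx'}=b-J_e$ when the edge $e$ joins $x$ and $x'$. The other off-diagonal entries vanish, and the diagonal makes every column sum zero. Thus
$$H=\nabla^*(J-b)\nabla. \tag{1}$$
For centered Gaussian $\nu$ this is case III of [3], with mean hopping $b_0=b$ and $b_1=0$.

Let $O_1,\dots,O_{N-1}$ be orthonormal eigenvectors orthogonal to the uniform vector, with eigenvalues $E_n$. The inverse participation ratio is $I_2(O)=\sum_x|O(x)|^4$.

**Theorem 1.** *Let $d\ge2$ and assume (C). For Lebesgue almost every $b$,*
$$\frac{\mathbb E\sum_{n:\,|E_n|\le\epsilon}I_2(O_n)}{\mathbb E\,\#\{n:|E_n|\le\epsilon\}}\longrightarrow0 \tag{2}$$
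*along every sequence with $L\to\infty$ and $\epsilon\downarrow0$. More precisely, the denominator is eventually at least $c\epsilon N$. For each $\delta>0$, the expected number of eigenvectors in the window with $\max_x|O_n(x)|\ge\delta$ is $o(\epsilon N)$.*

The window may be as narrow as $1/N$. For $d\ge3$, the long waves with $|k|^2\lesssim\epsilon$ number only about $\epsilon^{d/2}N$, so they are a negligible fraction of the states in (2).

**Random reactance networks.** Let each edge carry a unit capacitance in parallel with an inductance $1/J_e$. Kirchhoff's law at frequency $\sqrt\lambda$ reads
$$\nabla^*(J-\lambda)\nabla u=0. \tag{3}$$
A resonance is therefore a zero mode of (1) with $b=\lambda$. We allow $J_e$ and $\lambda$ to have either sign.

**Theorem 2.** *Let $d\ge2$ and assume (B). Almost surely, for all real $\lambda$ simultaneously, every solution of (3) on $\mathbb Z^d$ with $\sum_e|\nabla u(e)|^2<\infty$ is constant.*

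The conclusion fails for $d=1$, where a step across $e$ solves (3) with $\lambda=J_e$. It also fails if $\nu$ has an atom at $\lambda$: take $u=\delta_x$ at a site whose edges all have that value.

**Spreading of wave packets.** For the operator (1) on $\ell^2(\mathbb Z^d)$, put
$$M_p(\tau)=\frac1\tau\int_0^\infty e^{-t/\tau}\,\mathbb E\sum_x|x|^p\,|\langle\delta_x,e^{-itH}\delta_0\rangle|^2\,dt. \tag{4}$$

**Theorem 3.** *Let $d\ge1$ and assume (A). For Lebesgue almost every $b$ and every $p>d$, there is $c>0$ such that*
$$M_p(\tau)\ge c\,\big(\sqrt\tau/\ln\tau\big)^{p-d}\qquad\text{for all large }\tau. \tag{5}$$

## III. EFFECT OF THE SUM RULE ON THE GREEN FUNCTION

Until Section V.D we take $d\ge2$ and assume (B).

### A. Behavior for a single network

Let $\mathcal G$ be the space of square-summable gradient fields on the edges of $\mathbb Z^d$, and let $\Gamma$ be the orthogonal projection onto it. As in the theory of composites [21], we consider $T=\Gamma J\Gamma$ on $\mathcal G$. Appendix A shows that $T$ is almost surely self-adjoint, and that its eigenvectors are the gradients of the nonconstant finite-energy solutions of (3).

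For $z=\lambda+i\eta$ with $\eta>0$, put $G(z)=(T-z)^{-1}\Gamma$, $G_e=G\delta_e$ and $G_{fe}=G_e(f)=G_{ef}$. The operator $G$ is normal, and
$$\|G\|\le1/\eta,\qquad \operatorname{Im}G_{ee}=\eta\|G_e\|^2>0,\qquad dG/dz=G^2. \tag{6}$$
Let a prime on $G$ indicate that one variable $J_e$ has been replaced by $J_e'$. The resolvent identity gives
$$G_f-G_f'=(J_e'-J_e)\,G'_{ef}\,G_e. \tag{7}$$
Taking $f=e$, we find
$$G_{ee}=\frac1{J_e-\sigma_e},\qquad G_e'=\kappa\,G_e,\qquad \kappa=\frac{J_e-\sigma_e}{J_e'-\sigma_e}. \tag{8}$$
Here $\sigma_e(z)$ is analytic, has positive imaginary part, and does not depend on $J_e$.

For integers $K\ge2$, define the increasing closed sets
$$\mathcal D_K=\{s\in[-K,K]:\ \nu([s+t,s+2t])\ge t/K\ \text{ for all }0<t\le1/K\},$$
and let $\mathcal D$ be their union. Lebesgue's differentiation theorem gives $\nu(\mathcal D)=1$. Under (C) we have $\mathcal D=\mathbb R$.

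Let $Z_e$ be the set of real $\lambda$ such that
$$\sup_{0<\eta\le1}\eta^{-1}\operatorname{Im}\sigma_e(\lambda+i\eta)<\infty\quad\text{and}\quad\sigma_e(\lambda+i0)\in\mathcal D.$$
This condition is jointly measurable in $\lambda$ and $(J_f)_{f\ne e}$. We will use the following fact.

($*$) *Suppose that, with $J_e$ set to some $s\in\mathcal D$, the operator $T$ has an eigenvector with eigenvalue $\lambda$ that does not vanish on $e$. Then $\lambda\in Z_e$.*

Indeed, in that case $-i\eta G_{ee}(\lambda+i\eta)\to m>0$, so $\sigma_e(\lambda+i\eta)=s+i\eta/m+o(\eta)$.

Theorems 1 and 2 will follow from one statement.

**Proposition 4.** *Almost surely, $Z_e$ has Lebesgue measure zero.*

Given $K$, call $e$ *regular at $z$* if
$$|J_e|\le K,\quad \|G_e(z)\|\le K,\quad |J_e-\sigma_e(z)|\le K,\quad \operatorname{dist}(\sigma_e(z),\mathcal D_K)\le K\eta. \tag{9}$$
Let $S_e$ be the set of real $\lambda_0$ such that $e$ is regular throughout the cone $|\lambda-\lambda_0|<3\eta$, $0<\eta\le1$. This set is closed.

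**Lemma 5.** *If Proposition 4 fails, then $\mathbb P(|S_e|>0)>0$ for some $K$.*

*Proof.* The Nevanlinna representation of $\sigma_e$ provides $\beta\ge0$ and a measure $m$ with
$$\Big|\frac{d\sigma_e}{dz}\Big|\le\frac{\operatorname{Im}\sigma_e(z)}\eta=\beta+\int\frac{m(dt)}{|t-z|^2}.$$
Let $\lambda_0\in Z_e$ and $s=\sigma_e(\lambda_0+i0)$. Then $\int(t-\lambda_0)^{-2}m(dt)<\infty$, and $|t-\lambda_0|\le5|t-z|$ in the cone. Hence $\eta^{-1}\operatorname{Im}\sigma_e$ is bounded there, and $|\sigma_e(z)-s|\le C\eta$.

If $J_e\ne s$, then $|J_e-\sigma_e|$ is bounded above and away from zero in the cone. By (6) and (8), $\|G_e\|$ is bounded there too. So $\lambda_0\in S_e$ for large $K$. Finally, $J_e$ is independent of $\sigma_e$ and has no atoms. By Fubini's theorem, almost surely $J_e\ne\sigma_e(\lambda_0+i0)$ for almost every $\lambda_0\in Z_e$. ∎

### B. The long-range tail of the ensemble average

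Identify the edge $(x,x+\mathbf e_1)$ with the site $x$. Appendix B shows that, with $c_d>0$,
$$\Gamma_{x0}=c_d\,\frac{1-d\,x_1^2/|x|^2}{|x|^d}+O(|x|^{-d-1}). \tag{10}$$
For $\ell=2^j$, let $B_\ell=\{x:|x|\le\ell/(8\sqrt d)\}$ and $A_\ell=B_\ell+\ell\mathbf e_2$. If $x\in A_\ell$ and $x'\in B_\ell$, then $3\ell/4\le|x-x'|\le5\ell/4$. For large $\ell$, (10) also gives $\Gamma_{xx'}\ge c\ell^{-d}$.

The next lemma says that this tail survives in $G$, even on an arbitrary stationary set of edges.

**Lemma 6.** *Let $\xi_0\in\{0,1\}$ be a measurable function of $J$ with $\mathbb E\xi_0>0$, and let $\xi_x$ be its translates. Put*
$$F_\ell(z)=\ell^{-d}\,\mathbb E\sum_{x\in A_\ell,\,x'\in B_\ell}\xi_x\xi_{x'}G_{xx'}(z).$$
*For every closed disc $D$ in the upper half-plane, $\liminf_{\ell\to\infty}\max_D|F_\ell|>0$.*

*Proof.* Write $a=\xi1_{B_\ell}$. By (10) and the mean ergodic theorem,
$$\liminf_{\ell\to\infty}\ \ell^{-d}\,\mathbb E\langle\xi1_{A_\ell},\Gamma a\rangle>0. \tag{11}$$
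We have $-i\eta G(i\eta)=\Gamma-R_\eta$, where $R_\eta=T(T-i\eta)^{-1}\Gamma$. This operator satisfies $\|R_\eta\|\le1$ and $\|R_\eta w\|\le\|J\Gamma w\|/\eta$.

Define $a^{(r)}$ by replacing each $\xi_x$ with its conditional expectation given the edges within distance $r$ of $x$. Then $\ell^{-d}\mathbb E\|a-a^{(r)}\|^2\to0$ as $r\to\infty$, uniformly in $\ell$.

Replacing $J_f$ by an independent copy changes $(\Gamma a^{(r)})(f)$ by at most $C_r$. It causes no change unless $f$ is within distance $r$ of $B_\ell$. Therefore
$$\mathbb E\|J\Gamma a^{(r)}\|^2\le2\,\mathbb EJ_e^2\,\big(\mathbb E\|\Gamma a^{(r)}\|^2+C_r'\ell^d\big)\le C_r''\ell^d.$$
Taking first $r$ and then $\eta$ large, we get $\sup_\ell\ell^{-d}\mathbb E\|R_\eta a\|^2\to0$ as $\eta\to\infty$. By (11), $\liminf_\ell|F_\ell(i\eta)|>0$ for some $\eta$.

The functions $F_\ell$ are analytic and bounded by $C/\operatorname{Im}z$. By Montel's theorem, a subsequence tending to zero on $D$ would tend to zero everywhere, which is impossible. ∎

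## IV. RESONANCES AND BOUNDS FOR REGULAR EDGES

In this section $K$ is fixed, constants depend only on $K$, and $\Lambda$ is a finite set of edges.

Suppose that $e$ is regular at $z$, and let $2K\eta\le t\le1/K$. Choose $s\in\mathcal D_K$ with $|\sigma_e-s|\le K\eta$, and let $J_e'$ be an independent copy of $J_e$. We say that $e$ is *tuned to precision $t$* if $J_e'\in[s+t,s+2t]$. Given $J$, this has probability at least $t/K$.

On this event $t/2\le|J_e'-\sigma_e|\le3t$, while $1/K\le|J_e-\sigma_e|\le K$ by (8) and (9). Thus
$$|J_e'-J_e|\le3K,\qquad \frac1{3Kt}\le|\kappa|\le\frac{2K}t. \tag{12}$$

### A. Counting resonances

**Lemma 7.** *For every $z$ and every $e\notin\Lambda$,*
$$\sum_{f\in\Lambda}\mathbb E\big[|G_{fe}|\,;\ e\text{ and }f\text{ regular at }z\big]\le C(1+\eta|\Lambda|).$$

*Proof.* The terms with $g:=|G_{fe}|<2K^3\eta$ contribute at most $2K^3\eta|\Lambda|$. For the others, resample $J_f$ and tune $f$ to precision $t=g/K^2$. This is allowed because $g\le K$. By (7), (8) and (12),
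$$K/3\le|G'_{fe}|\le2K^3,\qquad \|G_e'\|\le K+3K\cdot2K^3\cdot K\le7K^5.$$
The tuning has conditional probability at least $g/K^3$, and resampling preserves the law of $J$. Hence
$$\mathbb E\big[g\,;\ g\ge2K^3\eta,\ e,f\text{ regular}\big]\le9K\,\mathbb E\big[|G_{fe}|^2\,;\ \|G_e\|\le7K^5\big].$$
The sum of the right side over $f$ is at most $9K(7K^5)^2$. ∎

This bound is useful only for very small $\eta$. Intermediate values of $\eta$ need a different argument.

### B. A stable system of weights

Given vectors $(g_f)_{f\in\Lambda}$ in a Hilbert space and weights $p_f>0$, put $P=\sum_fp_fg_fg_f^*$. For $\theta>0$, the function
$$-\ln\det(1-P)+\sum_f(p_f-\theta\ln p_f)$$
is strictly convex on the set where $P<1$. It diverges at the boundary of that set and at infinity, so it has a unique minimizer. With $X=(1-P)^{-1}$, the minimizer satisfies
$$p_f=\frac\theta{1+\langle g_f,Xg_f\rangle},\qquad \operatorname{Tr}(X-1)=\operatorname{Tr}PX\le\theta|\Lambda|. \tag{13}$$

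**Lemma 8.** *Let two families be related by $g_f=g_f'+\langle\delta,g_f'\rangle v$, where $\delta$ and $v$ are fixed vectors. Let $X$ and $X'$ be their operators for the same $\theta$. If*
$$\gamma:=\langle\delta,(X'-1)\delta\rangle\,\langle v,X'v\rangle\le\tfrac1{25},$$
*then $X\le3X'$.*

*Proof.* Put $\tilde P=\sum_fp_f'g_fg_f^*$ and
$$r_f=1+\langle g_f,Xg_f\rangle,\quad r_f'=1+\langle g_f',X'g_f'\rangle,\quad s_f=1+\langle g_f,X'g_f\rangle.$$
By (13) and the inequality $r/r'+s/r\ge2\sqrt{s/r'}$,
$$\operatorname{Tr}(\tilde P-P)(X-X')=\theta\sum_f\Big(\frac1{r_f'}-\frac1{r_f}\Big)(r_f-s_f)\ge-\sum_fp_f'\Big(\sqrt{s_f}-\sqrt{r_f'}\Big)^2.$$
The triangle inequality gives $(\sqrt{s_f}-\sqrt{r_f'})^2\le|\langle\delta,g_f'\rangle|^2\langle v,X'v\rangle$. Since $P'\le X'-1$, the trace is at least $-\gamma$.

Now let $Y=X'^{-1/2}XX'^{-1/2}$ and $Q=X'^{1/2}(\tilde P-P')X'^{1/2}$. Using $P'-P=X^{-1}-X'^{-1}$, we can rewrite this bound as
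$$\operatorname{Tr}(Y+Y^{-1}-2)\le\gamma+\operatorname{Tr}Q(Y-1). \tag{14}$$
All these traces are of finite-rank operators. Moreover,
$$\tilde P-P'=v(P'\delta)^*+(P'\delta)v^*+\langle\delta,P'\delta\rangle vv^*,$$
and $P'X'P'\le X'-1$. So the trace norm of $Q$ is at most $2\sqrt\gamma+\gamma\le11/25$.

If $m=\|Y\|\ge2$, then $\|Y-1\|=m-1$, and (14) gives $m-2\le\frac1{25}+\frac{11}{25}(m-1)$. Hence $m\le20/7<3$. ∎

### C. The resolvent between regular edges

Let $\mathcal M(z)$ be the supremum of $|\sum_{e,f}a_eG_{ef}(z)\tilde a_f|$ over the following vectors $a,\tilde a$. Their entries have modulus at most one, and they are supported on the edges of $\Lambda$ that are regular at $\lambda+i\eta'$ for all $\eta'\in[\eta,1]$. For $\eta>1$ this last condition is empty.

**Lemma 9.** $\ \mathbb E\,\mathcal M(z)\le C\,|\Lambda|\,\ln^2(2|\Lambda|)\,\big(1+\ln_+(1/\eta)\big).$

The supremum is inside the expectation, so the vectors may depend on $J$ in any way.

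*Proof.* **Step 1: few regular edges have a small weight.** Assume $\eta\le1/(2K^2)$, and construct the weights (13) for $g_f=G_f(z)$, $f\in\Lambda$. Let $\mathcal B(\theta)$ be the set of $e\in\Lambda$ that are regular at $z$ and have $p_e<\theta/(7K^2)$. We claim that
$$\mathbb E|\mathcal B(\theta)|\le450K^4\,\theta|\Lambda|/\eta. \tag{15}$$

Define
$$q_e=\langle\delta_e,(X-1)\delta_e\rangle+\eta^2\langle G_e,(X-1)G_e\rangle.$$
By (6) and (13), $\sum_eq_e\le2\theta|\Lambda|$.

Tune a regular edge $e$ to precision $2K\eta$, which has conditional probability at least $2\eta$. Suppose that the new value of $q_e$ satisfies $q_e'\le1/(450K^4)$. By (12), $|\kappa|^{-1}\le6K^2\eta$, and so
$$\langle G_e,X'G_e\rangle\le K^2+36K^4q_e'\le2K^2.$$
By (7), Lemma 8 applies with $\delta=\delta_e$ and $v=(J_e'-J_e)G_e$, because $\gamma\le18K^4q_e'\le1/25$. It gives $\langle G_e,XG_e\rangle\le6K^2$, so $e\notin\mathcal B(\theta)$.

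Thus if $e\in\mathcal B(\theta)$, every such tuning yields $q_e'>1/(450K^4)$. It follows that
$$\mathbb Eq_e=\mathbb Eq_e'\ge\frac{2\eta}{450K^4}\,\mathbb P(e\in\mathcal B(\theta)).$$
Summing over $e$ proves (15).

**Step 2: a bound on $Ga$.** Let $\mathcal Q(z)$ be the supremum of $\|Ga\|^2$ over vectors with $|a_e|\le1$ that are supported on the edges of $\Lambda$ regular at $z$. We claim that, for $\eta\le1$,
$$\mathbb E\,\mathcal Q(z)\le C|\Lambda|\ln^2(2|\Lambda|)/\eta. \tag{16}$$
For $\eta>1/(2K^2)$ this follows from (6).

Otherwise, put $\theta_i=2^{-i}\eta$ for $0\le i\le m=\lceil\log_2|\Lambda|\rceil$. At $\theta_m$, (13) gives $X\le2$, so $\mathcal B(\theta_m)$ is empty. Let $\mathcal C_i$ consist of the regular edges for which $i$ is the first index with $e\notin\mathcal B(\theta_i)$. Then $\mathbb E|\mathcal C_i|\le C\theta_i|\Lambda|/\eta$. This is trivial for $i=0$, and follows from (15) for $i\ge1$.

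Since $P<1$, we have $\sum_{e\in\mathcal C_i}G_eG_e^*\le7K^2/\theta_i$. Splitting $a$ according to these classes gives
$$\mathcal Q(z)\le(m+1)\sum_{i=0}^m7K^2|\mathcal C_i|/\theta_i,$$
which proves (16).

**Step 3: integration in $\eta$.** By normality, $|\langle a,G^2\tilde a\rangle|\le\|Ga\|\,\|G\tilde a\|$. Integrating $dG/dz=G^2$ from $\lambda+i$ down to $z$ gives, for $\eta\le1$,
$$\mathcal M(z)\le|\Lambda|+\int_\eta^1\mathcal Q(\lambda+i\eta')\,d\eta'.$$
Now apply (16). For $\eta>1$, (6) gives $\mathcal M(z)\le|\Lambda|$. ∎

## V. DELOCALIZATION IN THE COLUMN CONSTRAINED ENSEMBLES

### A. Proof of Proposition 4

Suppose that the proposition fails. By lattice symmetry we may work with edges in the first direction, again labeled by sites. Fix $K$ as in Lemma 5.

Let $U_x(z)$ be the harmonic measure of $\mathbb R\setminus S_x$ seen from $z$. If $|S_0|>0$, then $\inf U_0=0$. Considering discs with rational center and radius, we find a deterministic closed disc $D$ in the upper half-plane such that
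$$\xi_x:=1\{\max_DU_x\le1/40\}$$
has positive expectation. By Lemma 6 there are $c>0$, $j_0$ and points $z_\ell\in D$ with $|F_\ell(z_\ell)|\ge c$ for all $\ell=2^j$, $j\ge j_0$.

Take a large integer $n$, put $\eta_0=2^{-dn}$, and let $j_0\le j\le n$. Constants below may depend on $K$ and $D$, but not on $j$ or $n$.

**Cutoffs that are almost analytic.** Let $W_x$ be analytic with $\operatorname{Re}W_x=U_x$. Define
$$\chi_x(z)=\min\Big\{1,\Big(2-\frac{\operatorname{dist}(\lambda,S_x)}\eta\Big)_+\Big\},\qquad h_x(z)=\xi_x\,\chi_x(z)\,n^{-10\,(W_x(z)-W_x(z_\ell))}.$$
These functions are locally Lipschitz. Both $h_x$ and $\bar\partial h_x$ vanish unless $\operatorname{dist}(\lambda,S_x)\le2\eta$. In that case the edge $x$ is regular at $\lambda+i\eta'$ for all $\eta'\in[\eta,1]$.

We have $|\bar\partial\chi_x|\le2/\eta$, and $\chi_x=1$ where $\operatorname{dist}(\lambda,S_x)<\eta$. At every other point, $(\lambda-\eta,\lambda+\eta)$ misses $S_x$, so $U_x(z)\ge1/2$. It follows that
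$$h_x(z_\ell)=\xi_x,\qquad |h_x|\le n^{1/4},\qquad |\bar\partial h_x|\le2n^{1/4-5}/\eta. \tag{17}$$

**Moving the tail to the real axis.** Put
$$\Phi(z)=\ell^{-d}\sum_{x\in A_\ell,\,x'\in B_\ell}h_x(z)h_{x'}(z)G_{xx'}(z),\qquad k(z)=\frac1{z-z_\ell}-\frac1{z-\bar z_\ell}.$$
Then $\mathbb E\Phi(z_\ell)=F_\ell(z_\ell)$. The function $\Phi$ is bounded for $\eta\ge\eta_0$, and $k=O(|z|^{-2})$. The Cauchy–Pompeiu formula on this half-plane therefore gives
$$|\Phi(z_\ell)|\le\frac1{2\pi}\int|k\Phi|(\lambda+i\eta_0)\,d\lambda+\frac1\pi\iint_{\eta>\eta_0}|k|\,|\bar\partial\Phi|\,d\lambda\,d\eta. \tag{18}$$

By (17) and Lemma 9 with $\Lambda=A_\ell\cup B_\ell$,
$$\mathbb E|\bar\partial\Phi|\le Cn^{1/2-5}\,n^3/\eta\qquad(\eta\ge\eta_0).$$
Also $\iint_{\eta>\eta_0}|k|/\eta\le Cn$. So the last term of (18) has expectation at most $Cn^{-1/2}$.

For the first term, put
$$\Xi(x,\lambda)=\mathbb E\big[|G_{x0}(\lambda+i\eta_0)|\,;\ 0\text{ and }x\text{ regular at }\lambda+i\eta_0\big].$$
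Using (17), stationarity and $|k(\lambda+i\eta_0)|\le C/(1+\lambda^2)$, we obtain
$$c\le Cn^{1/2}\int\sum_{3\ell/4\le|x|\le5\ell/4}\Xi(x,\lambda)\,\frac{d\lambda}{1+\lambda^2}+Cn^{-1/2}. \tag{19}$$

**Summing over scales.** The shells in (19) are disjoint for different $j$, and together they contain at most $C/\eta_0$ sites. By Lemma 7, the sum of $\Xi(x,\lambda)$ over all of them is at most $C$, uniformly in $\lambda$. Summing (19) over $j_0\le j\le n$ gives
$$c\,(n-j_0)\le Cn^{1/2},$$
which is false for large $n$. ∎

### B. Network resonances: proof of Theorem 2

Fix $e$ and all $J_f$ with $f\ne e$. Let $\mu_s$ be the spectral measure of $T$ for the vector $\Gamma\delta_e$ when $J_e=s$. Its Stieltjes transform is $(s-\sigma_e)^{-1}$, and $\int\operatorname{Im}(s-\sigma_e)^{-1}ds=\pi$. Hence $\int\mu_s\,ds$ is Lebesgue measure.

By Proposition 4, $\mu_s(Z_e)=0$ for almost every $s$. By ($*$), all atoms of $\mu_s$ lie in $Z_e$ when $s\in\mathcal D$. So $\mu_{J_e}$ almost surely has no atoms, and every eigenvector of $T$ vanishes on $e$. This holds for all edges, so $T$ has no eigenvectors. ∎

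### C. Eigenfunctions near the Goldstone energy: proof of Theorem 1

By Proposition 4 and Fubini's theorem, almost every $b$ satisfies $\mathbb P(b\in Z_e)=0$ for all $e$. Fix such a $b$ and put $I=[-\epsilon,\epsilon]$. Appendix C shows that, for $\epsilon\le1$ and $L$ above a threshold depending only on $d$,
$$\mathbb E\,\#\{n:E_n\in I\}\ge c\epsilon N. \tag{20}$$

Let $m=\lceil4/\delta^2\rceil<L$, and suppose that $\max_x|O_n(x)|\ge\delta$. Take a segment of $m+1$ sites through the peak. By normalization, $|O_n|<\delta/2$ somewhere on it. So some edge has $|\nabla O_n(e)|\ge\delta':=\delta/(2m)$.

Write $H(s)$ for (1) with $J_e=s$. Let $\Omega_e(R)$ be the event that there exist $s\in\mathbb R$, $|E|\le1/R$ and $u$ with $\|u\|_2\le1$ such that $|\nabla u(e)|\ge\delta'$ and $H(s)u=Eu$ at all sites of $\mathbb Z^d$ within distance $R$ of $e$. These events decrease with $R$ and do not depend on $J_e$.

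The equation at an endpoint of $e$ bounds $|s|$ in terms of $b$, $\delta'$ and the adjacent $J_f$. On $\bigcap_R\Omega_e(R)$, a diagonal subsequence therefore produces $s\in\mathbb R=\mathcal D$ and $u\in\ell^2(\mathbb Z^d)$ with $H(s)u=0$ and $\nabla u(e)\ne0$. By ($*$), this implies $b\in Z_e$. Hence $\omega(R):=\mathbb P(\Omega_e(R))$ tends to zero.

In the cube, $H(s)=H(0)+s\,v_ev_e^*$ with $v_e=\nabla^*\delta_e$. Rank-one averaging, as in Section V.B, gives
$$\int\langle v_e,1_I(H(s))v_e\rangle\,ds=2\epsilon.$$
Let $\epsilon\le1/R$, and let $e$ be farther than $R+1$ from the boundary. Integrating over $J_e$ first, we get
$$\mathbb E\,\#\{n:E_n\in I,\ |\nabla O_n(e)|\ge\delta'\}\le2\epsilon\,\|\rho\|_\infty\,\delta'^{-2}\,\omega(R).$$
For the remaining edges the same bound holds with $1$ in place of $\omega(R)$. Summing over edges,
$$\mathbb E\,\#\{n:E_n\in I,\ \max_x|O_n(x)|\ge\delta\}\le C_\delta\,\epsilon N\,\big(\omega(R)+R/L\big).$$
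Since $R$ is arbitrary, this is $o(\epsilon N)$.

Finally, $I_2(O)\le\max_x|O(x)|^2\le1$. By (20), the upper limit of the ratio in (2) is at most $\delta^2$, for every $\delta>0$. ∎

### D. Wave packets: proof of Theorem 3

Now assume only (A), with $d\ge1$. Let $\tau=2^j$, $\ell=\sqrt\tau/j$ and
$$u=(1+i\tau H)^{-1}\delta_0=\frac1\tau\int_0^\infty e^{-t/\tau}e^{-itH}\delta_0\,dt.$$
Put $g(x)=\operatorname{Re}\mathbb Eu(x)=\mathbb E\langle\delta_x,(1+\tau^2H^2)^{-1}\delta_0\rangle$. Its Fourier transform $\hat g$ is nonnegative.

**Averaging over $b$.** Let $V=\nabla^*\nabla$ and $\phi=V^{1/2}\psi$. For $\operatorname{Im}b>0$, put $w=(H-i/\tau)^{-1}\phi$ and $m(b)=\langle\phi,w\rangle$. Then
$$\operatorname{Im}b\,\|V^{1/2}w\|^2\le\operatorname{Im}m(b)\le|m(b)|\le\|\psi\|\,\|V^{1/2}w\|.$$
So $m$ is a Herglotz function bounded by $\|\psi\|^2/\operatorname{Im}b$, and its boundary measure has mass at most $\|\psi\|^2$. This says that
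$$\int\langle\phi,(1+\tau^2H^2)^{-1}\phi\rangle\,db\le\pi\|\psi\|^2/\tau.$$
Choose $\hat\phi$ to be the indicator of the shell $1\le\ell|k|\le2$, so that $\|\psi\|^2\le C\ell^{2-d}$. Taking expectations, we find that
$$a_j(b):=\ell^d\int_{1\le\ell|k|\le2}\hat g(k)\,dk\qquad\text{satisfies}\qquad\int a_j(b)\,db\le C/j^2.$$
Hence $a_j(b)\to0$ for almost every $b$. Fix such a $b$.

**Using the sum rule.** We may assume $M_p(\tau)<\infty$. Jensen's inequality gives $\sum_x|x|^p\,\mathbb E|u(x)|^2\le M_p(\tau)$, so $\sum_x(\mathbb E|u(x)|^2)^{1/2}<\infty$. We may therefore sum the equation $u+i\tau Hu=\delta_0$ over $x$ in expectation. The column constraint gives $\sum_xg(x)=1$.

Fix an integer $r>p/2$. Choose a smooth $\varphi$ supported in $1<|k|<2$, with integral one and vanishing moments of orders $1,\dots,r-1$. Put $\zeta(x)=\int\varphi(k)e^{ik\cdot x/\ell}dk$. Then
$$|1-\zeta(x)|\le C\min(1,|x|/\ell)^r,\qquad\Big|\sum_xg(x)\zeta(x)\Big|\le Ca_j(b).$$
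For large $j$, the Cauchy–Schwarz inequality yields
$$\tfrac12\le\sum_x|g(x)|\,|1-\zeta(x)|\le C\,M_p(\tau)^{1/2}\,\ell^{(d-p)/2}.$$
This is (5) for $\tau=2^j$. For $\tau\le\tau'\le2\tau$, use $M_p(\tau')\ge M_p(\tau)/2$. ∎

## VI. CONCLUSION

On a lattice of dimension at least two, the column sum rule does more than supply one uniform eigenvector. For Gaussian hopping and almost every mean, it delocalizes all but a vanishing fraction of the eigenfunctions as the Goldstone energy is approached, however strong the disorder. This supports the view of [3] that the constraint changes the localization properties of the ensemble, although near zero energy it acts against localization.

Several questions remain open.

- The exceptional set of means is not identified, so the symmetric case $b=0$ is not settled.
- Theorems 1 and 2 need a density. Only Theorem 3 covers bimodal hopping.
- Theorem 1 gives no rate, and it allows localization at each fixed nonzero energy. A power law in (2), as suggested by the multifractality seen in [8], is not proved here.
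- The level statistics at zero energy are not determined. In view of [14], this is a natural place to look for the critical statistics proposed in [3].

## APPENDIX A: SELF-ADJOINTNESS

By (A), almost surely $|J_e|=O(\ln R)$ on the edges within distance $R$ of the origin. Changing finitely many $J_e$ preserves this property.

Let $d\ge2$, and suppose that $w=\nabla u\in\ell^2$ solves $\nabla^*(J-z)w=0$ with $\operatorname{Im}z\ne0$. Put $R=2^j$ and $\chi(x)=\min\{1,(2-|x|_\infty/R)_+\}$. Let $u_j$ be the mean of $u$ on the annulus $R\le|x|_\infty\le2R$, and let $\|\cdot\|_j$ be the $\ell^2$ norm there.

Test the equation with $\chi(u-u_j)$ and take imaginary parts. Writing $\chi_e$ for the mean of $\chi$ over the endpoints of $e$, we get
$$|\operatorname{Im}z|\sum_e\chi_e|w(e)|^2\le Cj\,R^{-1}\|u-u_j\|_j\,\|w\|_j\le Cj\,\|w\|_j^2.$$
The last step is the Poincaré inequality on the annulus, which is connected. Since $\sum_j\|w\|_j^2<\infty$, the right side tends to zero along a subsequence. Thus $w=0$.

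The space $\mathcal G$ is closed, being defined by zero circulation around every plaquette. The case $J=0$ above shows that gradients of finitely supported functions are dense in it. On these gradients $\Gamma J$ is symmetric. Its adjoint maps $w$ to $\tilde w$ exactly when $\nabla^*Jw=\nabla^*\tilde w$ with $w,\tilde w\in\mathcal G$. We have shown that both deficiency spaces vanish. This adjoint is therefore self-adjoint, and it is our $T$. In particular, $Tw=\Gamma Jw$ whenever $w\in\mathcal G$ and $Jw\in\ell^2$.

For $H$ in any dimension, let $u\in\ell^2$ solve $(H-z)u=0$. Testing with $\chi u$ gives $|\operatorname{Im}z|\sum\chi|u|^2\le CR^{-1}\ln R\,\|u\|^2$, so $u=0$. Hence $H$ is essentially self-adjoint on finitely supported functions.

## APPENDIX B: DERIVATION OF EQ. (10)

The kernel $\Gamma_{x0}$ has symbol $(1-\cos k_1)/\sum_i(1-\cos k_i)$. Subtract $\varphi(k)k_1^2/|k|^2$, where $\varphi$ is a smooth cutoff equal to one near $0$. The difference is smooth away from $0$, and its derivatives of order $r$ are $O(|k|^{2-r})$. These are integrable for $r\le d+1$, so its Fourier coefficients are $O(|x|^{-d-1})$.

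On $\mathbb R^d$, the transform of $(1-\varphi)k_1^2/|k|^2$ decays rapidly at infinity. The transform of $k_1^2/|k|^2$ is $-\partial_1^2$ applied to the Newton potential. Away from the origin this is the leading term of (10), with $c_d=1/|\mathbb S^{d-1}|$.

## APPENDIX C: DERIVATION OF EQ. (20)

We follow Wegner's argument for the positivity of the density of states [22]. Fix a cube $Q$ whose interior $Q^\circ$ has more sites than its boundary layer $\partial Q$. On the edges meeting $Q^\circ$, set $J_e-b=t+y_e$ with $|y_e|\le1$. Call the resulting matrix $H_t$. Then $dH_t/dt=V_Q:=\sum v_ev_e^*$, where the sum is over those edges.

Deleting the rows and columns of $\partial Q$ leaves an interior block and an exterior block. The exterior block does not depend on $t$. For a large fixed $t_0$, the interior block is above $1$ at $t=t_0$ and below $-1$ at $t=-t_0$.

Let $\mathcal N_t(E)$ count the eigenvalues of $H_t$ below $E$. For $|E|\le1$, interlacing gives
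$$\mathcal N_{-t_0}(E)-\mathcal N_{t_0}(E)\ge|Q^\circ|-|\partial Q|\ge1.$$
By the Hellmann–Feynman formula,
$$\int_{-t_0}^{t_0}\operatorname{Tr}V_Q1_I(H_t)\,dt=\int_I\big(\mathcal N_{-t_0}(E)-\mathcal N_{t_0}(E)\big)\,dE\ge2\epsilon.$$

Integrate also over the $y_e$. The resulting measure on these finitely many $J_e$ has bounded density and compact support. By (C), it is dominated by a constant times their true law. Hence $\mathbb E\operatorname{Tr}V_Q1_I(H)\ge c\epsilon$.

Finally, sum over $cN$ disjoint translates of $Q$. Since $\sum_QV_Q\le4d$, and each $V_Q$ annihilates the uniform vector, (20) follows.
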